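# An Elementary Proof of the Generalization Bound for Representation Balancing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the finite sample bound of Liu et al. (2018) for model-based off-policy policy evaluation. Its proof relies on a learning bound for unbounded importance weights and on a convergence theorem for empirical integral probability metrics. We show that neither is needed, and give a proof that cites only Hoeffding's inequality and Sauer's lemma. The argument covers every uniformly bounded family of test functions, and it also yields a bound of order $\sqrt{\log n/n}$ in place of $n^{-3/8}$. The printed theorem requires corrections, which we state and justify by counterexamples.

## 1 Introduction

Off-policy policy evaluation (OPPE) asks for the value of a policy $\pi$ when the available trajectories were generated by another policy $\mu$. One approach is to fit a model of the environment and evaluate $\pi$ inside it. The difficulty is that a model can fit the data well and still be wrong on the states that $\pi$ visits.

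Liu et al. [1] bound the mean squared error (MSE) of such a model by its empirical losses, an imbalance penalty and sampling terms. The penalty is an integral probability metric (IPM) between the representations of two groups: trajectories that continue to follow $\pi$, and trajectories that have just departed from it. Their Theorem 1 is the population bound. Their main result, Theorem 2, is the finite sample bound.

In this paper we pass from the population to the sample using two observations.

1. **The IPM does not have to be estimated.** We only need to know that the empirical IPM is not too small. A single test function, chosen before the data are seen, certifies this.
2. **The weights do not have to be analyzed.** The normalized weighted risk is an ordinary average over the trajectories that follow $\pi$. Given their number, these trajectories are i.i.d.

The proof uses no Hilbert space theory, no relative deviation inequality, no comparison of normalized and unnormalized weights, and no change of variables.

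Read literally, the theorem in [1] is false, so we first say what is proved. Appendix A gives a counterexample for each of the following points.

- The IPM family must contain a function that includes the next-step value error under the true dynamics. The proof in [1] uses this hypothesis. Its Theorem 2 omits the next-step term, and its Lemma 4 prints that term with the learned dynamics.
- The printed display also bounds the MSE of the *behavior* policy. That part needs a transition loss built from the value function of $\mu$. Our bound for $\pi$ keeps the printed losses.
- The representation is fixed, as in the main-text statement of [1]. The bound is not uniform over arbitrary representations, as the appendix restatement suggests.

## 2 Related Work

Bounds on value error in terms of one-step model error go back to the Simulation Lemma [2]. Shalit et al. [3] used an IPM between representations to control counterfactual error for a single decision, and Johansson et al. [4] developed weighted versions. Liu et al. [1] extended the idea to MDPs. Our Lemma 1 is their recursion in compressed form, and we claim no new idea for it. Lee et al. [5] treat long horizons with a different objective, based on stationary distributions. We know of no other proof of the theorem in [1].

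The finite sample argument of [1] imports two results. One is the two-sided IPM deviation bound of Sriperumbudur et al. [6], which goes through Rademacher complexity. The other is the importance weighting bound of Cortes et al. [7]. It rests on relative deviation inequalities, whose full proofs are given in [8].

The tools that replace them are standard. Plug-in Wasserstein distances are known to be biased upward [9], and substituting the population witness into an empirical distance appears, for example, in [10]. Lemma 3 is classical symmetrization [11], applied to level sets of the loss as in [7]. We sum over time by the argument behind the subadditivity of conditional value-at-risk [12]; see [13] for its use as a concentration tool. Our contribution is to show that these suffice.

## 3 Preliminaries: Notation and Setting

Let $M$ be an undiscounted MDP with horizon $H$, transition kernel $T$ and mean reward $\bar r$. A model $\widehat M$ has kernel $\widehat T$ and reward $\widehat r$. We observe $n$ independent trajectories of a Markov policy $\mu$. The evaluation policy $\pi$ is deterministic, and $\mu(\pi(s)\mid s)>0$ for all $s$. A representation is a measurable map $\phi$ from states to a space $\mathcal Z$.

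For $\rho\in\{\pi,\mu\}$, let $V^\rho_k$ and $\widehat V^\rho_k$ be the $k$-step values in $M$ and $\widehat M$, and put
$$e^\rho_t=\widehat V^\rho_{H-t}-V^\rho_{H-t},\qquad \mathrm{MSE}_\rho=\mathbb E\,[e_0^\rho(s_0)^2].$$
We write $Pg=\int g\,dP$. Sums over $t$ run from $0$ to $H-1$, and suprema are assumed measurable.

Let $E_t$ be the event that $a_j=\pi(s_j)$ for all $j\le t$, with $E_{-1}$ the sure event, and let $u_t=\Pr(E_t)>0$. We use three laws of the transition $(s_t,a_t,r_t,s_{t+1})$ under $\mu$:

- $Q_t$, its unconditional law;
- $F_t$, its *factual* law, given $E_t$;
- $C_t$, its *counterfactual* law, given $E_{t-1}\setminus E_t$. If this event is null, we set $C_t=F_t$.

Their empirical versions $\widehat Q_t,\widehat F_t,\widehat C_t$ use $n$, $m_{t,1}$ and $m_{t,2}$ transitions. Both counts are binomial. Given the counts, the two groups are independent i.i.d. samples from $F_t$ and $C_t$. An average over an empty group is zero. We set
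$$h_t=m_{t,1}^{-1/2}+m_{t,2}^{-1/2}\in(0,\infty].$$

We cite two results.

- **Hoeffding's inequality** [14]. A sum of independent variables with ranges of lengths $c_i$ exceeds its mean by $y>0$ with probability at most $\exp(-2y^2/\sum c_i^2)$.
- **Sauer's lemma** [15, 11]. If $1\le d\le N$, a family of sets of VC dimension at most $d$ has at most $(eN/d)^d$ traces on any set of at most $N$ points.

## 4 Generalization Error Bound for Model-Based OPPE

We state the population bound first, and then the finite sample bound.

**Definition 1.** For $\rho\in\{\pi,\mu\}$ and $W=\widehat V^\rho_{H-t-1}$, the expected and observed losses are
$$\bar\ell^\rho_t(s,a)=\big(\widehat r(s,a)-\bar r(s,a)\big)^2+\big(\widehat TW(s,a)-TW(s,a)\big)^2,$$
$$\ell^\rho_t(s,a,r,s')=\big(\widehat r(s,a)-r\big)^2+\big(\widehat TW(s,a)-W(s')\big)^2 .$$
Let $q^\rho_t=(e_t^\rho)^2/(2(H-t))$ for $t<H$, let $q^\rho_H=0$, and let
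$$f^\rho_t(s)=\mathbb E_{a\sim\rho(\cdot|s),\ s'\sim T(\cdot|s,a)}\big[\bar\ell^\rho_t(s,a)+q^\rho_{t+1}(s')\big].$$
We omit the superscript when $\rho=\pi$. By Jensen's inequality, $\bar\ell_t^\rho\le\mathbb E[\ell_t^\rho\mid s,a]$.

**Definition 2.** For a family $G_t$ of functions on $\mathcal Z$, the IPM term is
$$\Delta_t=\sup_{g\in G_t}|C_t(g\circ\phi)-F_t(g\circ\phi)|,$$
where $g\circ\phi$ is evaluated at $s_t$. Its empirical version $\widehat\Delta_t$ uses $\widehat C_t$ and $\widehat F_t$, and is zero if either group is empty. Given constants $B_t>0$, a model is *admissible* if for each $t$ we have $f_t=B_t\,g\circ\phi$ for some $g\in G_t$.

**Theorem 1.** *Every admissible model satisfies*
$$\mathrm{MSE}_\pi\le 2H\sum_t\big(F_t\bar\ell_t+B_t\Delta_t\big).$$

**(Proof Sketch)** The Bellman equations give $q_t\le f_t$. Conditioning on one more factual action lowers the mean of $f_t$ by at most $B_t\Delta_t$, and the resulting inequalities telescope. See Appendix B.1. ∎

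**Definition 3.** Let $w_t=\mathbf 1(E_t)/u_t$ and $\widehat w_t=n\mathbf 1(E_t)/m_{t,1}$, with $\widehat w_t=0$ if $m_{t,1}=0$. The empirical risks are
$$\widehat R_\mu=\sum_t\widehat Q_t\ell_t,\qquad \widehat R_{\pi,u}=\sum_t\frac1n\sum_{i=1}^n\widehat w_t^{(i)}\ell_t^{(i)}=\sum_t\widehat F_t\ell_t .$$
Let $\mathbb V[w,\ell]$ be the larger of the population and empirical $L^2$ norms of $w\ell$. Let $\ell_{t,\max}$ be the supremum of $\ell_t$ over transitions, which may depend on the model.

**Theorem 2.** *Fix $\phi$, and let $G_t=\mathcal F$ be any family of functions bounded in absolute value by $\nu>0$. Let $\mathcal M$ be a class of admissible models whose losses $\ell_t$ have pseudo-dimension at most $d_t$, with $1\le d_t\le 2n$. For $0<\delta<1/3$ put*
$$x=\log\frac4\delta,\quad K_t=\Big(\frac{2en}{d_t}\Big)^{d_t},\quad \Lambda_t=x+\log K_t,\quad \kappa_t=2^{5/4}\Big(\frac{\Lambda_t}{n}\Big)^{3/8},\quad \mathcal D=2\nu\sqrt x .$$

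*(a) With probability at least $1-3\delta$, every $\widehat M\in\mathcal M$ satisfies*
$$\begin{aligned}\mathrm{MSE}_\pi\le{}&2H\widehat R_\mu+2H\widehat R_{\pi,u}+2H\sum_tB_t\big(\widehat\Delta_t+\min\{\mathcal Dh_t,2\nu\}\big)\\&+2H\sum_t\kappa_t\big(\mathbb V[\widehat w_t,\ell_t]+\mathbb V[1,\ell_t]+\ell_{t,\max}\mathbb V[w_t,1]\big).\end{aligned}\tag{1}$$
*This remains true with $\widehat R_\mu$, $\mathbb V[\widehat w_t,\ell_t]$ and $\mathbb V[1,\ell_t]$ deleted.*

*(b) Suppose also that the losses $\ell^\mu_t$ have pseudo-dimension at most $d_t$ and are bounded by a constant $L^\mu_t$. Use $\ell_t^\mu$ in $\widehat R_\mu$ and in $\mathbb V[1,\cdot]$, and replace $\ell_{t,\max}$ by $\max\{\ell_{t,\max},L^\mu_t\}$. Then (1) holds, with the same probability, with $\mathrm{MSE}_\pi+\mathrm{MSE}_\mu$ on the left.*

**(Proof Sketch)** The largest value of $C_tf_t-F_tf_t$ over $\mathcal M$ is not random. We fix a model that nearly attains it and apply Hoeffding's inequality to its $f_t$. We compare $F_t\ell_t$ with $\widehat F_t\ell_t$ by symmetrization within the factual group. One application of Markov's inequality then handles all $H$ steps. See Appendices B.2 and B.3. ∎

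When $\mathcal F$ is the unit ball of a kernel $k$, (1) is the bound of [1, Theorem 2], and $\kappa_t$ equals their $\mathcal C^{\mathcal M}_{n,\delta,t}/n^{3/8}$. The range of $d_t$ is the usual one for that formula. Their main text leaves $\mathcal D$ unspecified. Their appendix gives $\nu\sqrt{18Cx}$, where $C$ bounds $k(z,z)$. Our value is no larger whenever $C\ge2/9$, which includes every normalized kernel. We do not claim the appendix value for smaller $C$; unlike ours, it gives a bound that changes when $k$ is rescaled.

Matching the exact form of (1) accounts for all of Appendix B.3. Without that step, the same lemmas immediately give a faster rate.

**Corollary 1.** *In the setting of Theorem 2, suppose $\ell_t\le L_t$ throughout $\mathcal M$. With probability at least $1-\delta$, every $\widehat M\in\mathcal M$ satisfies*
$$\mathrm{MSE}_\pi\le2H\widehat R_{\pi,u}+2H\sum_t\left[B_t\widehat\Delta_t+\nu B_th_t\sqrt{\tfrac12\log\tfrac{2H}{\delta}}+L_t\sqrt{\frac{2\log(2HK_t/\delta)}{m_{t,1}}}\right].$$

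## 5 Discussion and Conclusion

The size of $\mathcal F$ plays no role in the sampling terms. Bounded Lipschitz functions and total variation therefore get the same terms as a kernel ball, although $\widehat\Delta_t$ itself may be large for a rich family. If $\phi$ is selected from a finite set $\Phi$, our results apply with $\delta/|\Phi|$ in place of $\delta$. Example 3 shows that some such restriction is needed.

The proof in [1] applies three confidence statements at each time step, which by itself gives probability $1-3H\delta$. Ours attains the stated $1-3\delta$. In summary, the corrected bound follows from a telescoping sum, Hoeffding's inequality for one function per step, and unweighted symmetrization.

## Appendix A. Clarification of the Original Statement

These examples justify the corrections in Section 1. They are not used in the proofs.

Unless stated otherwise, $H=2$, the states are $0,1,2,3$, and $\phi$ is the identity. The initial state is uniform on $\{1,2\}$. The actions are *go* and *stop*, and $\pi$ always chooses *go*. Choosing *go* in state $2$ leads to state $3$, and every other pair leads to state $0$. The policy $\mu$ chooses *go* with probability $\eta$ in state $2$ and $1/2$ elsewhere. The kernel is $k(s,s')=\mathbf 1(s=s'=3)$, with unit ball $\{c\mathbf 1_{\{3\}}:|c|\le1\}$.

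**Example 1 (the hypothesis).** Let $\eta=1/100$ and let the true reward be $\mathbf 1_{\{3\}}$. Let the model have zero reward and always move to state $0$. Then $\ell_t=\bar\ell_t=\mathbf 1_{\{3\}}$, and the next-step value error under $\widehat T$ is zero. So the printed hypotheses of both theorems in [1] hold with $B_t=1$.

We have $\Delta_0=0$ because $s_0\ne3$, and $\Delta_1=0$ because $a_1$ is a fair coin. Also $F_1\ell_1\le2\eta$ and $Q_1\ell_1=\eta/2$. The right side of Theorem 1 is thus at most $8\eta$, and that of (1) converges to at most $10\eta$. But $\mathrm{MSE}_\pi=1/2$.

**Example 2 (the behavior loss).** Let $\eta=1/2$, with reward $1$ at $(3,\textit{stop})$ and $0$ elsewhere. Let the model have the true rewards and always move to state $0$. Then $\ell_t=f_t=0$, so every $B_t>0$ is allowed and the right side of (1) can be made arbitrarily small. But $e_0^\mu(2)=-1/4$, so $\mathrm{MSE}_\mu=1/32$.

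**Example 3 (varying representations).** Let $H=3$ and $\eta=1/100$, with all true rewards zero. State $3$ now leads to a new state $4$, which leads to $0$. Each state also carries a label $j\in\{1,\dots,2n\}$, drawn uniformly at the start and never changed.

For $\sigma\in\{\pm1\}^{2n}$, take the model with the true transitions and with reward $\sigma_j$ in state $3$, $1$ in state $4$, and $0$ elsewhere. All these models have the same loss $\mathbf 1_{\{3,4\}}$. The only value of any $f_t$ that depends on $\sigma$ or $j$ is $f_0(2,j)=(1+\sigma_j)^2/4$.

Use the injective representation $\phi_\sigma(s)=(s,f_0(s),\eta f_1(s),\eta f_2(s))$ and the linear kernel on its last three coordinates, which lie in $[0,2]^3$. Each model is admissible with $B_0=1$ and $B_1=B_2=1/\eta$.

Choose $\sigma_j=-1$ exactly on the observed labels. Then $\mathrm{MSE}_\pi\ge1$ and $\widehat\Delta_0\le\eta/2$. As $n\to\infty$, the terms $\widehat\Delta_1,\widehat\Delta_2$ and the sampling terms vanish in probability, while $\widehat R_\mu+\widehat R_{\pi,u}$ tends to at most $5\eta$. The right side of (1) is therefore at most $33\eta+o_P(1)$, and the bound fails with probability tending to one.

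## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 1

**Lemma 1.** *Every model satisfies*
$$\frac{\mathrm{MSE}_\pi}{2H}\le\sum_t\big[F_t\bar\ell_t+(C_tf_t-F_tf_t)_+\big],\qquad \frac{\mathrm{MSE}_\mu}{2H}\le\sum_tQ_t\bar\ell^\mu_t .$$

*Proof.* Let $\alpha$ and $\beta$ be the two differences that are squared in $\bar\ell_t^\rho$. Subtracting the Bellman equations gives
$$e^\rho_t(s)=\mathbb E_{a\sim\rho,\,s'\sim T}\big[\alpha+\beta+e^\rho_{t+1}(s')\big].$$
By Cauchy–Schwarz,
$$\frac{(\alpha+\beta+e^\rho_{t+1})^2}{2(H-t)}\le\alpha^2+\beta^2+q^\rho_{t+1}.$$
This includes $t=H-1$, where $e^\rho_H=q^\rho_H=0$. Jensen's inequality now gives $q_t^\rho\le f_t^\rho$. For $\rho=\mu$, take the expectation at $s_t$ and sum over $t$.

For $\rho=\pi$, let $P_t$ be the law of $s_t$ given $E_{t-1}$. It is a mixture of the state marginals of $F_t$ and $C_t$, so
$$P_tq_t\le P_tf_t\le F_tf_t+(C_tf_t-F_tf_t)_+ .$$
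By the Markov property, $F_tf_t=F_t\bar\ell_t+P_{t+1}q_{t+1}$. Sum over $t$. ∎

An admissible model has $(C_tf_t-F_tf_t)_+\le B_t\Delta_t$. This proves Theorem 1. ∎

### B.2 Two sampling lemmas and the proof of Corollary 1

Put $b_t=\nu B_t$. Admissibility gives $0\le\bar\ell_t(s,\pi(s))\le f_t(s)\le b_t$. Define
$$\gamma_t=\sup_{\widehat M\in\mathcal M}\frac{(C_tf_t-F_tf_t)_+}{b_t},\qquad Z_t=\gamma_t-\frac{\widehat\Delta_t}{\nu}\le1 .$$
Neither quantity depends on the model. By Lemma 1, every $\widehat M\in\mathcal M$ satisfies
$$\frac{\mathrm{MSE}_\pi}{2H}\le\sum_t\big[F_t\bar\ell_t+B_t\widehat\Delta_t+b_tZ_t\big].\tag{2}$$

**Lemma 2 (One witness).** *For $y>0$, $\ \Pr(Z_t>y\mid m_{t,1},m_{t,2})\le e^{-2y^2/h_t^2}$.*

*Proof.* We may assume $\gamma_t>0$ and $h_t<\infty$. Given $0<\varepsilon<y$, fix one function $g=f_t/b_t$ with $C_tg-F_tg\ge\gamma_t-\varepsilon$. This choice does not involve the data. Admissibility gives $\widehat\Delta_t/\nu\ge\widehat C_tg-\widehat F_tg$, so
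$$Z_t\le\varepsilon+(C_t-\widehat C_t)g+(\widehat F_t-F_t)g .$$
Since $0\le g\le1$, the last two terms form a centered sum of independent variables whose squared ranges total at most $1/m_{t,1}+1/m_{t,2}\le h_t^2$. Apply Hoeffding's inequality and let $\varepsilon\to0$. ∎

**Lemma 3 (Symmetrization).** *Consider a class of nonnegative functions of pseudo-dimension at most $d$, with $1\le d\le2n$, and let $K=(2en/d)^d$. Let $\widehat P$ be the empirical law of $m\le n$ independent draws from $P$, and put*
$$Y(y)=\sup_\ell\,\big[P(\ell>y)-\widehat P(\ell>y)\big]\le1 .$$
*Every member $\ell\le L$ satisfies $P\ell-\widehat P\ell\le\int_0^LY(y)\,dy$. Moreover, for each $y$ and each $v>0$,*
$$\Pr(Y(y)>v)\le\mathbb E\,e^{mv(Y(y)-v)}\le Ke^{-mv^2/2}.\tag{3}$$

*Proof.* The first claim follows from $\ell=\int_0^L\mathbf 1(\ell>y)\,dy$.

For fixed $y$, the sets $A=\{\ell>y\}$ have VC dimension at most $d$. Let $\xi_i$ be the sample, $\xi_i'$ an independent copy, and $\sigma_i$ independent uniform signs. By Jensen's inequality and symmetry,
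$$\mathbb E\,e^{mvY(y)}\le\mathbb E\sup_A\exp\Big(v\sum_{i=1}^m\sigma_i\big(\mathbf 1_A(\xi'_i)-\mathbf 1_A(\xi_i)\big)\Big)\le K(\cosh v)^m\le Ke^{mv^2/2}.$$
The middle step replaces the supremum by a sum over the at most $K$ traces on the two samples. Markov's inequality completes the proof. ∎

**Proof of Corollary 1.** Condition on $m_{t,1}$ and apply Lemma 3 to $F_t$ and the losses $\ell_t$. By Jensen's inequality, (3) also holds for the average of $Y(y)$ over $[0,L_t]$. Use this bound and Lemma 2, each with failure probability $\delta/(2H)$. Substitute into (2), using $F_t\bar\ell_t\le F_t\ell_t$. ∎

### B.3 Proof of Theorem 2

To avoid a union bound over $t$, we leave a margin $\tau_t$ at each step and show that the expected overshoot is at most $2\delta\tau_t$.

Fix $t$ and drop it from the notation. Note that $x>2$ and $\Lambda\ge\log12+\log(2e)>4$. Put
$$\bar m=\min\{\mathbb Em_1,\mathbb Em_2\}\le\frac n2,\qquad \tau=\sqrt{\frac{x}{2\bar m+x}},\qquad\text{so that}\quad\frac1{\sqrt{\bar m+1}}\le\tau\le1 .$$

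**The IPM term.** Let $X=(Z-h\sqrt x)_++\tau\mathbf 1(h\sqrt x<\tau)$. Then $Z+\tau\le2h\sqrt x+X$, and also $Z+\tau\le2$. Hence
$$Z\le\min\{2h\sqrt x,2\}+X-\tau.\tag{4}$$

A binomial count $m$ satisfies $\mathbb E[1/(m+1)]\le1/\mathbb Em$. Both counts therefore have $\mathbb E[1/m;\,m\ge1]\le\min\{1,2/\bar m\}\le3\tau^2$, which gives $\mathbb E[h;\,h<\infty]\le4\tau$. Integrating the tail in Lemma 2,
$$\mathbb E(Z-h\sqrt x)_+\le e^{-2x}\,\mathbb E[h;\,h<\infty]\le\tau e^{-x}.$$
If $h\sqrt x<\tau$, the count $m$ with mean $\bar m$ exceeds $2\bar m+x$. This has probability at most $e^{-x}$, since $\mathbb Ee^m\le e^{2\bar m}$. Thus $\mathbb EX\le2\tau e^{-x}\le\delta\tau$.

**The loss term.** Take $Y$ from Lemma 3 for the factual group, and put
$$\theta=\sqrt{3/u}\,(\Lambda/n)^{3/8},\qquad X'=\frac1b\int_0^{b/\theta}\mathbf 1(Y(y)>\theta)\,dy .$$
Every model satisfies
$$F\bar\ell\le\widehat F\ell+\theta\,\ell_{\max}+bX'.\tag{5}$$
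If $\theta\ell_{\max}\ge b$, this holds because $F\bar\ell\le b$. Otherwise it follows from Lemma 3, since $F\bar\ell\le F\ell$ and $Y\le\theta+\mathbf 1(Y>\theta)$.

If $\theta\ge1$, then $X'=0$. If $\theta<1$, then $R=n/\Lambda>4$ and $1-e^{-\theta^2/2}\ge\theta^2/3$. Averaging (3) over the binomial count $m_1$ gives
$$\Pr(Y(y)>\theta)\le K\big(1-u+ue^{-\theta^2/2}\big)^n\le Ke^{-nu\theta^2/3}=\frac\delta4\,e^{-\Lambda(R^{1/4}-1)}\le\frac\delta n .$$
The last step uses $e^{\Lambda(R^{1/4}-1)}\ge R^{\Lambda/4}\ge Re^{\Lambda/4-1}\ge n/4$. In this case $\theta$ and $\tau$ are both at least $n^{-1/2}$, so $\mathbb EX'\le\delta/(n\theta)\le\delta\tau$.

**Part (a).** Substituting (4) and (5) into (2) gives, for every model,
$$\frac{\mathrm{MSE}_\pi}{2H}\le\widehat R_{\pi,u}+\sum_t\Big[B_t\big(\widehat\Delta_t+\min\{\mathcal Dh_t,2\nu\}\big)+\theta_t\ell_{t,\max}\Big]+\sum_tb_t(X_t+X'_t-\tau_t).$$
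The nonnegative variable $\sum_tb_t(X_t+X_t')$ does not depend on the model and has mean at most $2\delta\sum_tb_t\tau_t$. By Markov's inequality, the last sum is positive with probability at most $2\delta$. Finally, $\mathbb V[w_t,1]\ge u_t^{-1/2}$ and $\sqrt3\le\frac34\,2^{5/4}$, so
$$\theta_t\le\tfrac34\,\kappa_t\mathbb V[w_t,1].$$
This proves (a), with a quarter of the last term of (1) unused.

**Part (b).** Take $Y_t^\mu$ from Lemma 3 for $Q_t$ and the losses $\ell_t^\mu$. Put
$$v_t=\sqrt{2\Lambda_t/n}=2^{-7/6}\kappa_t^{4/3},\qquad c_t=(1-\kappa_t)_+ .$$
Since $(1-\kappa)\kappa^{1/3}\le1/2$ for $\kappa\ge0$, we have $c_tv_t\le\kappa_t/4$.

By (3), $\mathbb E\exp\big(nv_t(Y^\mu_t(y)-v_t)\big)\le\delta/4$. Jensen's inequality preserves this bound when the exponent is averaged over $t$ and $y\in[0,L_t^\mu]$ with density proportional to $c_t/v_t$. So with probability at least $1-\delta/4$,
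$$\sum_tc_t\int_0^{L_t^\mu}Y_t^\mu(y)\,dy\le\sum_tc_tv_tL_t^\mu\le\frac14\sum_t\kappa_tL_t^\mu .$$
(If every $c_tL^\mu_t$ vanishes, this inequality is trivial.)

Split $(Q_t-\widehat Q_t)\ell^\mu_t$ in the proportions $c_t$ and $1-c_t$. The first parts are controlled by the last display and Lemma 3. The second part is at most $\kappa_tQ_t\ell_t^\mu\le\kappa_t\mathbb V[1,\ell_t^\mu]$. Lemma 1 then gives, for every model,
$$\frac{\mathrm{MSE}_\mu}{2H}\le\sum_tQ_t\ell^\mu_t\le\sum_t\Big[\widehat Q_t\ell_t^\mu+\kappa_t\mathbb V[1,\ell_t^\mu]+\tfrac14\kappa_tL_t^\mu\Big].$$
Add this to the bound obtained in part (a). Since $\mathbb V[w_t,1]\ge1$, the unused quarter absorbs the last term. The total failure probability is less than $3\delta$. ∎
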